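\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\vmu}{\vec{\mu}}
\newcommand{\vnu}{\vec{\nu}}
\newcommand{\vzeta}{\vec{\zeta}}
\newcommand{\veta}{\vec{\eta}}
\newcommand{\vpsi}{\vec{\psi}}
\newcommand{\cM}{\mathbb{M}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{prob}{Problem}

\begin{document}
\title{On the rate at which semi-discrete sub-partitions determine multi-layer transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center} Abstract \end{center}
One $\R^q$-valued measure can be transported onto another if and only if it can reproduce every finite sub-partition of the other. We determine how much is guaranteed by sub-partitions into $n$ parts. For $q\le2$ they are known to guarantee everything. We prove that for all $q\ge3$ and $n\ge 1$ the part of the demand which may remain undeliverable is $n^{-2/(q-1)}$, up to absolute constant factors. This is the sharp rate at which Blackwell's comparison of experiments by $k$-decision problems approaches the Blackwell order. A fixed source attains this rate exactly when the law of its relative densities is not singular.

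\section{Introduction}
A baker owns a cake with $q$ layers, which may only be cut vertically. A large population, possibly a continuum, has ordered prescribed amounts of every layer. Before accepting, the baker runs a test. He groups customers into $n$ coalitions, in every possible way, and checks that the $n$ pooled orders can be cut from the cake. Suppose the test is passed. How much of the original order may still be impossible to deliver?

Gover and Wolansky \cite{GW} write $\vmu\succ_n\vnu$ when the cake $\vmu$ and the demand $\vnu$ pass this test. These relations are their link between the semi-discrete problem and general multi-layer transport, since a transport plan exists if and only if $\vmu\succ_n\vnu$ for every $n$. The equivalence gives no information about a finite $n$.

With one or two layers a single coalition is enough. We show that with three or more layers the number of coalitions needed to certify delivery of all but a small fraction $\varepsilon$ of the order lies between $(c/\varepsilon)^{(q-1)/2}$ and $(C/\varepsilon)^{(q-1)/2}$, where $c,C$ are absolute constants. We also identify the cakes for which this worst rate occurs. Finally, if the number of coalitions is sub-exponential in $q$, an order can pass the test although almost none of it can be delivered.

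\section{One and two layers}
Let $X,Y$ be compact metric spaces. Let $\vmu=(\mu^1,\ldots,\mu^q)$ (the cake) and $\vnu=(\nu^1,\ldots,\nu^q)$ (the demand) be vectors of non-negative Borel measures on $X$ and $Y$. We assume that $\mu=\sum_j\mu^j$ and $\nu=\sum_j\nu^j$ are probability measures and that $\mu$ has no atoms. Let $\cM(n,\vmu)$ be the set of $n\times q$ matrices $\{\mu^j(A_i)\}$, where $A_1,\ldots,A_n$ are disjoint Borel sets (a {\em sub-partition}). Following \cite{GW},
$$\vmu\succ_n\vnu\quad\text{means}\quad \cM(n,\vmu)\supset\cM(n,\vnu).$$

The densities $\vzeta=d\vmu/d\mu$ and $\veta=d\vnu/d\nu$ take values in the simplex
$$\Delta=\Big\{z\in\R^q_+;\ \sum_j z_j=1\Big\},\qquad d:=\dim\Delta=q-1 .$$
We call $\alpha=\vzeta_\#\mu$ and $\beta=\veta_\#\nu$ the {\em compositions} of the cake and of the demand. Any two probability measures on $\Delta$ arise in this way. Indeed, take $Y=\Delta$ with $\nu^j=z_j\beta$, and $X=\Delta\times[0,1]$ with $\mu^j=z_j\alpha\otimes dt$. If $\alpha$ has no atoms we may take $X=\Delta$.

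Let $\cC_k$ be the class of maxima of at most $k$ affine functions, called {\em pieces}. A piece is {\em active} at a point if it attains the maximum there. On $\Delta$ every affine function is the restriction of a linear one.

\medskip\noindent{\bf Theorem} \cite{DWW}: {\it If $\mu$ has no atoms, then $\cM(n,\vmu)$ is compact and convex.}
\medskip

This gives the following criterion, which goes back to Blackwell \cite{Bl}.

\begin{proposition}\label{test}
$\vmu\succ_n\vnu$ if and only if $\int g\,d\beta\le\int g\,d\alpha$ for all $g\in\cC_{n+1}$.
\end{proposition}
\begin{proof}
The support function of $\cM(n,\vmu)$ at a price matrix with rows $p_1,\ldots,p_n$ is $\int\max(0,p_1\cdot z,\ldots,p_n\cdot z)\,d\alpha$, and likewise for $\vnu$. By the theorem above, $\vmu\succ_n\vnu$ is equivalent to the inequality for these integrands. The integrands $z_j$ show that $\alpha$ and $\beta$ then have the same barycenter. So any linear function may be added to the integrand, and this produces all of $\cC_{n+1}$.
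\end{proof}

For a Markov kernel $P_x(dy)$ put $P\mu^j=\int_XP_x\,\mu^j(dx)$.

\medskip\noindent{\bf Theorem} \cite{Bl,GW}: {\it $\vmu\succ_n\vnu$ for all $n$ if and only if there is a Markov kernel with $P\mu^j=\nu^j$ for $j=1,\ldots,q$.}
\medskip

If $q=1$ such a kernel always exists. If $q=2$ then $\Delta$ is a segment, on which every function in $\cC_k$ is a sum of functions in $\cC_2$. Hence $\vmu\succ_1\vnu$ already implies the existence of a kernel. This is Blackwell's theorem on dichotomies \cite{Bl}.

\section{Semi-discrete tests in the multi-layer case}
\begin{defi}
The {\em shortfall} is the least amount of demand left unmet by a transport of the cake:
$$\delta(\vmu,\vnu):=\inf_P\sum_{j=1}^q(\nu^j-P\mu^j)_+(Y)\in[0,1].$$
We set $\delta_n(\vmu):=\sup\{\delta(\vmu,\vnu);\ \vmu\succ_n\vnu\}$, and let $\delta_{n,q}$ be the supremum of $\delta_n(\vmu)$ over all cakes with $q$ layers.
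\end{defi}

For a compact $K\subset\R^q$ let $H_K(z)=\max_{p\in K}p\cdot z$. The next statement is a form of Le Cam's randomization criterion \cite{LC}.

\begin{proposition}\label{dual}
$\delta(\vmu,\vnu)=\sup_K\int H_K\,d(\beta-\alpha)$, where $K$ ranges over non-empty compact subsets of $[0,1]^q$.
\end{proposition}
\begin{proof}
Identify kernels with measures $\pi$ on $X\times Y$ whose first marginal is $\mu$. They form a weak* compact convex set, and
$$\delta(\vmu,\vnu)=\inf_\pi\ \sup_{\vpsi\in C(Y;[0,1]^q)}\Big\{\int\vpsi\cdot\veta\,d\nu-\int\vpsi(y)\cdot\vzeta(x)\,d\pi\Big\}.$$
The bracket is continuous in $\pi$, because $\vzeta$ is an $L^1(\mu)$ limit of continuous functions. So we may exchange the infimum and the supremum. For fixed $\vpsi$ and $K=\vpsi(Y)$, the infimum is $\int\vpsi\cdot\veta\,d\nu-\int H_Kd\alpha\le\int H_Kd(\beta-\alpha)$.

Conversely, for finite $K$ choose a Borel map $\vpsi:Y\to K$ with $\vpsi\cdot\veta=H_K(\veta)$. Every kernel leaves unmet at least $\int\vpsi\cdot d(\vnu-P\vmu)\ge\int H_Kd(\beta-\alpha)$. The case of compact $K$ follows by approximation.
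\end{proof}

The supremum is unchanged if $K$ is required to be convex with non-empty interior. We ask three questions.

\begin{prob}\label{P1} How large is $\delta_{n,q}$ for $q\ge3$?\end{prob}
\begin{prob}\label{P2} For which cakes does $\delta_n(\vmu)$ decay as slowly as $\delta_{n,q}$?\end{prob}
\begin{prob}\label{P3} If there are many layers, how large must $n$ be before $\succ_n$ guarantees any fixed fraction of the demand?\end{prob}

The orders $\succ_n$ and the related deficiencies were studied in statistics by Blackwell \cite{Bl} and Torgersen \cite{To}; see also \cite{BR}. For multi-layer transport see \cite{Wo,WZ,Go}. It is known that no finite $n$ suffices when $q\ge3$. The underlying reason is that in two or more variables there are indecomposable convex functions with arbitrarily many pieces \cite{Jo,Br2}. The corresponding obstruction for Minkowski sums of polytopes is due to Shephard \cite{Sh}. These results are qualitative. Bakaev, Brunck and Yehudayoff \cite{BBY} made Shephard's obstruction quantitative for the simplex, which gives information only while the number of pieces does not exceed the dimension. We know of no earlier lower bound on the rate of decay of $\delta_{n,q}$.

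Upper bounds come from approximating $K$ by a polytope. We shall use two such theorems. From now on $c,C$ denote positive absolute constants, which may change from line to line.

\medskip\noindent{\bf Theorem} \cite{NNR}: {\it If $K\subset\R^q$ is a convex body with centroid $0$ and $0<\varepsilon<1/2$, there is a polytope $K'$ with at most $C^q\varepsilon^{-(q-1)/2}$ vertices such that $(1-\varepsilon)K\subset K'\subset K$.}

\medskip\noindent{\bf Theorem} \cite{Ba}: {\it If $B\subset\R^q$ is a symmetric convex body, $l\ge1$ is an integer and $\tau>1$ satisfies $\tau^l\ge6\binom{q+l}{l}^{1/2}$, there is a polytope $B'$ with at most $8\binom{q+l}{l}$ vertices such that $B'\subset B\subset\tau B'$.}
\medskip

Lower bounds for approximation by one polytope do not give lower bounds for $\delta_{n,q}$. The inequalities of Proposition \ref{test} can be added, so a pair with $\vmu\succ_n\vnu$ satisfies them for sums of {\em arbitrarily many} members of $\cC_{n+1}$. For $q=2$ one polygon has error of order $n^{-2}$, and yet $\delta_{n,2}=0$. In any dimension the ball, which is the standard hard case for one polytope, is a limit of sums of segments.

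\section{Main results}
The three theorems below answer Problems \ref{P1}, \ref{P2} and \ref{P3}, in this order.

\begin{theorem}\label{T1}
There are absolute constants $c,C>0$ such that for all $q\ge3$ and $n\ge1$
$$c\,n^{-2/(q-1)}\le\delta_{n,q}\le C\,n^{-2/(q-1)}.$$
The lower bound is realized by a cake with absolutely continuous composition and a demand of at most $C^qn$ agents (that is, $|Y|\le C^qn$).
\end{theorem}

\begin{theorem}\label{T2}
Let $\vmu$ be a cake with $q\ge3$ layers. If its composition is singular with respect to Lebesgue measure on $\Delta$, then $n^{2/(q-1)}\delta_n(\vmu)\to0$. Otherwise $\inf_n n^{2/(q-1)}\delta_n(\vmu)>0$.
\end{theorem}

\begin{theorem}\label{T3}
If $16q\le n\le2^q$, then
$$c\sqrt{\frac{\log n}{q\,\log(2q/\log n)}}\le1-\delta_{n,q}\le C\sqrt{\frac{\log n}{q}} .$$
Consequently, as $q\to\infty$, we have $\delta_{n,q}\to1$ if and only if $(\log n)/q\to0$.
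\end{theorem}

The main work is the lower bound in Theorem \ref{T1}. We cut a random set of small caps from a paraboloid, as in the classical entropy bounds for convex sets \cite{Du,Br1}, and show that no function with few pieces is correlated with the pattern of the cuts. A bound on correlation survives positive combinations, a principle familiar from Rademacher averages \cite{BM}. The danger is that a function may concentrate its curvature on a few favorable caps. In one variable it can do so. Lemma \ref{plane} shows that convexity in a second direction prevents it.

\subsection{Second differences of convex functions}
Let $Q_r=[-r,r]^d$. We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, $\ell_1$ and maximum norms. Polynomial factors in $d$ are absorbed into $C^d$. We begin with a standard construction \cite{Du}, written in Minty's coordinate $z+p$ \cite{Mi}. It holds for every $d\ge1$.

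\begin{lemma}\label{minty}
Let $f$ be convex on $\R^d$. Let $\Gamma$ be a set of pairs $(z,p)$ with $p\in\partial f(z)$, whose sums $z+p$ lie in a cube of side $L$, and let $0<t\le L$. One can assign to each $(z,p)\in\Gamma$ a representative $(z',p')\in\Gamma$, using at most $(2L/t)^d$ representatives, so that
$$|z-z'|^2+|p-p'|^2\le dt^2,\qquad 0\le f(z)-f(z')-p'\cdot(z-z')\le dt^2/4 .$$
\end{lemma}
\begin{proof}
Divide the cube into at most $(2L/t)^d$ cubes of side at most $t$. Choose one representative for each cube containing a sum $z+p$. With $u=z-z'$ and $v=p-p'$ we have $|u+v|^2\le dt^2$, while convexity gives $0\le f(z)-f(z')-p'\cdot u\le u\cdot v\le|u+v|^2/4$.
\end{proof}

From here on $d\ge2$. Let $\cL$ be the class of convex functions on $\R^d$ which are $1$-Lipschitz for $|\cdot|_\infty$, and let $\cL_k=\cL\cap\cC_k$. Put
$$D_vg(x)=g(x+v)+g(x-v)-2g(x).$$
Let $\Lambda$ be a cubic array of $M^d$ points with spacing $s$, and let $v\in\{-js,js\}^d$ with $j\in\mathbb N$. Then
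\begin{equation}\label{tele}
\sum_{x\in\Lambda}D_vg(x)\le2dj^2sM^{d-1}\qquad(g\in\cL).
\end{equation}
Indeed, the sum equals $\sum_\Lambda\varphi-\sum_{\Lambda-v}\varphi$, where $\varphi=g(\cdot+v)-g$ is bounded by $js$. The symmetric difference of the two arrays has at most $2djM^{d-1}$ points.

Fix an integer $m\ge2$ and set
$$h=1/m,\qquad G=h\Z^d\cap Q_1,\qquad N=|G|=(2m+1)^d,\qquad\one=(1,\ldots,1).$$
Define $a(g)\in\R^G$ by $a_x(g)=h^{-2}D_{h\one}g(x)$. By convexity and (\ref{tele}),
\begin{equation}\label{l1}
0\le a_x(g)\le2m,\qquad|a(g)|_1\le dN\qquad(g\in\cL).
\end{equation}

\begin{lemma}\label{plane}
For every $J>0$ the set $a(\cL)$ can be covered by at most $\exp(CdNJ^{-3/2})$ balls of radius $J$ in the maximum norm.
\end{lemma}
\begin{proof}
By (\ref{l1}) we may assume that $\omega:=Jh/6\le1$. Consider the planes parallel to $\one$ and to $e_1=(1,0,\ldots,0)$. Each such plane which meets $G$ contains a point $x^0\in G$ with $x^0_1=0$ and $\max_{i\ge2}x^0_i=1$. So there are at most $d(2m+1)^{d-2}$ of them.

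Fix one plane. For $g\in\cL$ let $\varphi(s,t)=g(x^0+s\one+te_1)-g(x^0)$. This function is convex, and $1$-Lipschitz in each variable. The points of $G$ in the plane satisfy $|s|\le2$ and $|t|\le4$. Define
$$u_p(t)=\min_{|s|\le3}\{\varphi(s,t)-ps\},\qquad
\tilde\varphi(s,t)=\max_{p\in\omega\Z\cap[-2,2]}\{ps+u_p(t)\}.$$

Fix $t$, and let $s\in(-3,3)$ be a point where $\varphi(\cdot,t)$ and $\tilde\varphi(\cdot,t)$ are both differentiable. The concave function $p\mapsto ps+u_p(t)$ attains its maximum over $\R$ at $\partial_s\varphi(s,t)\in[-1,1]$. So its maximum over the grid is attained within distance $\omega$ of this number. Hence $|\partial_s\tilde\varphi-\partial_s\varphi|\le\omega$. For $|s|\le2$, the second differences of $\varphi$ and $\tilde\varphi$ in $s$ with step $h$ therefore differ by at most $2h\omega$.

The definition of $\tilde\varphi$ involves at most $5/\omega$ functions $u_p$. Each is convex, since $\varphi$ is jointly convex. Each is also $1$-Lipschitz and bounded by $13$ on $[-4,4]$. By Bronshtein's theorem in one variable \cite{Br1}, for $0<\varepsilon\le1$ such functions have a uniform $\varepsilon$-net of size $\exp(C\varepsilon^{-1/2})$. Replace each $u_p$ by an element of this net, with $\varepsilon=h\omega$. The second differences change by at most $4h\omega$ more.

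The chosen net elements thus determine $a_x(g)$, for all $x\in G$ in the plane, up to an error $6\omega/h=J$. The logarithm of the number of choices for all the planes together is at most
$$d(2m+1)^{d-2}\cdot\frac5\omega\cdot\frac{C}{\sqrt{h\omega}}\le CdNJ^{-3/2}.\qedhere$$
\end{proof}

Next we use the bound on the number of pieces. Rounding the $k$ pieces directly would give an entropy of order $k\log m$, and would cost a logarithm in Theorem \ref{T1}. We avoid this by rounding locally.

\begin{lemma}\label{few}
Let $1\le k\le N/4$ and $\theta=\sqrt{k/N}$. Then $a(\cL_k)$ can be covered by at most $\exp(C^d\theta N)$ sets of $\ell_1$-diameter at most $C^d\theta N$.
\end{lemma}
\begin{proof}
Put $R=\theta^{-d-1}$, $t=\theta/R$ and $\rho=\min(1,Rh)$. Let $\Lambda$ be the set of $y\in2\rho\Z^d$ with $|y|_\infty<1+\rho$. The cubes $y+Q_\rho$, $y\in\Lambda$, cover $Q_1$. Their number is $M^d$, where $1/\rho\le M\le3/\rho$, and $M=1$ if $\rho=1$. Let $g\in\cL_k$.

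{\em Step 1: normalization.} For $y\in\Lambda$ let $\ell_y$ be a piece of $g$ active at $y$. Let $V_y$ be the sum of $g-\ell_y$ over the vertices of $y+Q_{4\rho}$. Then $0\le g-\ell_y\le V_y$ on this cube, and $V_y=\frac12\sum_{w\in\{-1,1\}^d}D_{4\rho w}g(y)$. Let $\lambda_y$ be the least positive integer with $V_y\le\lambda_y\rho^2$. By (\ref{tele}),
\begin{equation}\label{lam}
\sum_y\lambda_y\le M^d+2^{d+3}dM^{d-1}/\rho\le C^dM^d .
\end{equation}
The function $g_y(z)=(g-\ell_y)(y+\rho z)/(\lambda_y\rho^2)$ takes values in $[0,1]$ on $Q_4$. So each of its pieces $p\cdot z+b$ which is active somewhere in $Q_3$ satisfies $|p|_1\le1$ and $|b|\le4$.

{\em Step 2: selection of pieces.} Call a piece of $g_y$ {\em short} if it is active somewhere in $Q_2$ but nowhere on $\partial Q_4$. The set where a piece is active is convex, so for a short piece this set lies in $Q_4$. A given piece of $g$ is therefore short for at most $5^d$ values of $y$.

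Select all the short pieces of $g_y$. Also apply Lemma \ref{minty}, in dimension $d-1$ and with $L=8$, to the restrictions of $g_y$ and of its active pieces to each facet of $Q_3$. This selects at most $2d(16/t)^{d-1}$ further pieces, whose maximum is at least $g_y-dt^2/4$ on $\partial Q_3$.

We claim that the maximum of the selected pieces is at least $g_y-2dt^2$ on $Q_2$. Let $\ell$ be active at $z_0\in Q_2$ and not short. Then $\ell$ is active on a segment from $z_0$ to a point $z_1\in\partial Q_4$. This segment crosses $\partial Q_3$ at a point $z=sz_0+(1-s)z_1$ with $s\ge1/6$. For some selected piece $\ell'$, the affine function $\ell-\ell'$ is at most $dt^2/4$ at $z$. It is non-negative at $z_1$. So it is at most $6dt^2/4$ at $z_0$, which proves the claim.

{\em Step 3: coding.} Round the coefficients of the selected pieces towards zero, to multiples of $t^2$. The rounded pieces belong to a fixed set of at most $(9/t^2)^{d+1}$ affine functions, and their maximum is within $5dt^2$ of $g_y$ on $Q_2$. The {\em code} of $g$ consists of the integers $\lambda_y$ and the lists of rounded pieces, for all $y\in\Lambda$.

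If $g$ and $g'$ have the same code and $x\in G\cap(y+Q_\rho)$, then
$$|a_x(g)-a_x(g')|\le40dt^2\lambda_y(\rho/h)^2\le40d\theta^2\lambda_y .$$
Each cube $y+Q_\rho$ contains at most $(3\rho/h)^d$ points of $G$. So (\ref{lam}) gives $|a(g)-a(g')|_1\le C^d\theta^2N$.

It remains to count the codes. If $\rho=1$ there is one list, of length at most $k$. If $\rho=Rh$, then $M^d\le2^dN/R^d$. The total length of the lists, counting one separator for each list, is then at most
$$5^dk+C^d\frac N{R^d}\Big(\frac R\theta\Big)^{d-1}=5^dk+C^d\theta^2N .$$
In both cases this length, and hence also $M^d$, is at most $C^dk$. By (\ref{lam}) there are at most $2^{C^dk}$ choices for the integers $\lambda_y$. The logarithm of the number of codes is therefore at most $C^dk\log(3/t)$. Since $t=\theta^{d+2}$ and $k=\theta^2N$, this is at most $C^d\theta N$.
\end{proof}

\begin{proposition}\label{rad}
Let $\xi_x$, $x\in G$, be independent uniform signs. For $1\le k\le N/4$ and every $T\subset G$,
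$$\E\sup_{g\in\cL_k}\sum_{x\in T}\xi_xa_x(g)\le C^d(k/N)^{1/12}N .$$
\end{proposition}
\begin{proof}
By Lemma \ref{few}, with $\gamma=C^d\theta$, there is a set ${\cal A}\subset a(\cL_k)$ of size at most $e^{\gamma N}$ which is $\gamma N$-dense in $a(\cL_k)$ for $|\cdot|_1$. Restricting the supremum to ${\cal A}$ changes it by at most $\gamma N$.

If $a,a'\in{\cal A}$ lie in one ball of Lemma \ref{plane} with $J=u^2$, then (\ref{l1}) gives
$$|a-a'|^2\le|a-a'|_\infty|a-a'|_1\le4u^2dN .$$
So the logarithm of the Euclidean covering number of ${\cal A}$ at scale $2u\sqrt{dN}$ is at most $CdN\min(\gamma,u^{-3})$. The same holds for the projection of ${\cal A}$ to $\R^T$. Dudley's inequality \cite[Theorem 8.1.3]{Ve} bounds the expected maximum by $C$ times the integral, over all scales, of the square root of this logarithm. Hence
$$\E\max_{a\in{\cal A}}\sum_{x\in T}\xi_xa_x\le CdN\int_0^\infty\min(\gamma^{1/2},u^{-3/2})\,du=3CdN\gamma^{1/6}.\qedhere$$
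\end{proof}

\subsection{A perturbation which passes all the tests}
Below $|E|$ is the Lebesgue measure of $E\subset\R^d$, and $\|\sigma\|$ is the total variation of $\sigma$.

\begin{proposition}\label{key}
There is an absolute constant $C_0$ with the following property. Let $d\ge2$ and $k\ge1$, and let $E=-E$ be a Borel subset of $Q_6$ with $|Q_6\setminus E|\le C_0^{-d}$. Then there are a signed measure $\sigma$ and a function $f$ on $Q_6$ such that:
\begin{description}
\item[a] $\int g\,d\sigma\ge0$ for all $g\in\cC_k$. In particular, $\sigma$ annihilates affine functions.
\item[b] $\|\sigma\|\le5$, and $\sigma_+$ has a density bounded by $C_0^d\,1_E$.
\item[c] $f$ is a supremum of functions $p\cdot y+b$ with $|p|_\infty\le6$ and $|b|\le18d$, and
$$\int f\,d\sigma\le-d\,k^{-2/d}/C_0 .$$
\end{description}
\end{proposition}
\begin{proof}
Let $m=\lceil C_1k^{1/d}\rceil$, where the absolute constant $C_1\ge2$ is fixed below. Then $k/N\le C_1^{-d}\le1/4$. Put $r=|h\one|=h\sqrt d$. Let $T$ be a maximal subset of $G$ with mutual distances at least $4r$. The number of $j\in\Z^d$ with $|j|^2\le16d$ is at most $e^{16d}(\sum_{i\in\Z}e^{-i^2})^d$. Hence $|T|\ge C^{-d}N$.

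Let $\langle\cdot\rangle$ denote the average over $u\in Q_{h/2}$. For $x\in T$ the three points $x+u$ and $x+u\pm h\one$ lie in $Q_2$, within distance $3r/2$ of $x$. Let $T_u$ be the set of $x\in T$ for which all three belong to $E$. The cubes $x+Q_{h/2}$ do not overlap, so for large $C_0$
\begin{equation}\label{most}
\big\langle|T\setminus T_u|\big\rangle\le3h^{-d}|Q_6\setminus E|\le|T|/2 .
\end{equation}
Define two linear functionals, the first of them random:
$$S(g)=\frac1{|T|}\Big\langle\sum_{x\in T_u}\xi_x\,a_x\big(g(\cdot+u)\big)\Big\rangle,\qquad
W(g)=\frac1{|E|}\int_Eg-g(0).$$
Both vanish on affine functions. Let $\lambda=2^{d+1}\sup_{g\in\cL_k}S(g)\ge0$. The class $\cL_k$ is invariant under translations, so Proposition \ref{rad}, applied for each $u$, gives $\E\lambda\le C^dC_1^{-d/12}$. Fix $C_1$ so that $\E\lambda\le1/160$.

We claim that
\begin{equation}\label{SW}
S(g)\le\lambda W(g)\qquad(g\in\cC_k).
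\end{equation}
After subtracting a piece active at $0$ we have $g\ge0$ and $g(0)=0$. For $y\in Q_3$, the set of $v\in Q_3$ with $y\pm v\in E$ has measure at least $6^d-2\ge6^d/2$. Averaging $2g(y)\le g(y+v)+g(y-v)$ over this set gives $g(y)\le2^{d+1}W(g)$. So every piece active somewhere in $Q_2$ has a gradient of $\ell_1$-norm at most $2^{d+1}W(g)$. Deleting the other pieces does not change $S(g)$. This proves (\ref{SW}).

Now let
$$f(y)=\max\Big\{\tfrac12|y|^2,\ \max_{x\in T,\ \xi_x=-1}\big(x\cdot y-\tfrac12|x|^2+2r^2\big)\Big\}.$$
On $Q_6$ this function has the form required in {\bf c}, since the paraboloid is the supremum of its tangent planes. Also $0\le f\le20d$ there, so $W(f)\le20d$.

The affine function attached to $x$ exceeds the paraboloid exactly on the open ball $B(x,2r)$, and these balls are disjoint for $x\in T$. So on $B(x,2r)$ the function $f$ is affine if $\xi_x=-1$, and equals $|y|^2/2$ if $\xi_x=1$. Thus $a_x(f(\cdot+u))$ is $0$ in the first case and $d$ in the second. It follows that $S(f)\le d$, and by (\ref{most}) that $\E S(f)\ge d/4$.

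We can therefore fix signs for which $S(f)-20d\lambda\ge d/8$. For these signs $\lambda\le1/20$. Define $\sigma$ by
$$\int g\,d\sigma=h^2\big(\lambda W(g)-S(g)\big).$$
Property {\bf a} is (\ref{SW}). We have $\int f\,d\sigma\le-dh^2/8$ and $h\ge k^{-1/d}/(2C_1)$, which gives {\bf c}. The functional $h^2S$ is given by a measure on $E$ with total variation at most $4$ and density bounded by $4/(|T|h^d)\le C^d$. The only singular part of $\sigma$ is a non-positive atom at $0$. This gives {\bf b}.
\end{proof}

\subsection{Proofs of the theorems}
\begin{proof}[Proof of Theorem \ref{T1}]
Let $K\subset[0,1]^q$ be a convex body with centroid $\bar p$, and let $0<\varepsilon<1/2$. By \cite{NNR} there is a polytope $K'\subset K$ with at most $(C/\varepsilon)^{d/2}$ vertices which contains $(1-\varepsilon)K+\varepsilon\bar p$. Then
\begin{equation}\label{approx}
H_K-\varepsilon\le H_{K'}\le H_K\quad\text{on }\Delta .
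\end{equation}
If $n\ge(C/\varepsilon)^{d/2}$ and $\vmu\succ_n\vnu$, Proposition \ref{test} gives $\int H_Kd(\beta-\alpha)\le\varepsilon$. Together with Proposition \ref{dual} and the trivial bound $\delta_{n,q}\le1$, this proves the upper bound.

For the lower bound apply Proposition \ref{key} with $E=Q_6$ and $k=n+1$. Map $Q_6$ into $\Delta$ by $z=\Phi(y)$, where
$$z_j=\frac{y_j+7}{14d}\quad(j\le d),\qquad z_q=1-\sum_{j\le d}z_j .$$
The measures $\sigma_+$ and $\sigma_-$ have the same mass $s\in(0,5/2]$. Let $\alpha=\Phi_\#\sigma_+/s$ and $\beta=\Phi_\#\sigma_-/s$. Then $\alpha$ is absolutely continuous, and $\vmu\succ_n\vnu$ by Proposition \ref{test}.

A function $p\cdot y+b$ as in {\bf c} equals
$$14d\sum_{j\le d}p_jz_j+\Big(b-7\sum_{j\le d}p_j\Big)\sum_{j\le q}z_j ,$$
a linear function of $z$ with coefficients in $[-144d,144d]$. So there is a compact $K\subset[0,1]^q$ with $H_K\circ\Phi=\frac12+f/(288d)$ on $Q_6$. Therefore
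$$\delta(\vmu,\vnu)\ge\int H_K\,d(\beta-\alpha)\ge\frac{(n+1)^{-2/d}}{720\,C_0}\ge c\,n^{-2/d}.$$

Finally, take $K'$ as in (\ref{approx}) with $\varepsilon=cn^{-2/d}/2$, after replacing $K$ by a convex body close to its convex hull. Partition $Y$ according to which vertex $p$ of $K'$ maximizes $p\cdot\veta$, and merge each part into one agent. The resulting demand $\vnu'$ has at most $C^dn$ agents. It satisfies $\cM(n,\vnu')\subset\cM(n,\vnu)$, so $\vmu\succ_n\vnu'$. The merging does not change $\int H_{K'}d\beta$, so $\delta(\vmu,\vnu')\ge cn^{-2/d}/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Identify the affine hull of $\Delta$ isometrically with $\R^d$. Here $C_q$ denotes constants depending only on $q$.

{\em The non-singular case.} There is a Borel set $F$ of positive Lebesgue measure on which $\alpha$ dominates a positive multiple of Lebesgue measure. Let $z_0$ be a density point of $F$ in the interior of $\Delta$, and put $\Phi(y)=z_0+sy$. For small $s>0$ we have $\Phi(Q_6)\subset\Delta$, and the set
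$$E=\{y\in Q_6;\ \Phi(y)\in F,\ \Phi(-y)\in F\}$$
satisfies the assumption of Proposition \ref{key}. Apply that proposition with $k=n+1$. By {\bf b} there is $\tau>0$, independent of $n$, with $\tau\Phi_\#\sigma_+\le\alpha$. So $\beta=\alpha-\tau\Phi_\#\sigma$ is a probability measure on $\Delta$, and the corresponding demand satisfies $\vmu\succ_n\vnu$. As above, $H_K\circ\Phi=\frac12+\tau'f$ on $Q_6$ for some $K\subset[0,1]^q$ and some $\tau'>0$ independent of $n$. Now {\bf c} gives $\delta_n(\vmu)\ge\tau\tau'd(n+1)^{-2/d}/C_0$.

{\em The singular case.} Fix $\kappa\in(0,1)$ and a compact Lebesgue-null set $F\subset\Delta$ with $\alpha(F)\ge1-\kappa$. We claim that for all small $\varepsilon$, and every $f=H_K$ with $K\subset[0,1]^q$, there is a function $g$ with at most $C_q(\kappa/\varepsilon)^{d/2}$ pieces such that
\begin{equation}\label{sand}
f-\varepsilon\le g\le f+\varepsilon/\kappa\ \text{ on }\Delta,\qquad g\le f\ \text{ on }F .
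\end{equation}
Suppose this holds, that $n\ge C_q(\kappa/\varepsilon)^{d/2}$, and that $\vmu\succ_n\vnu$. Then
$$\int f\,d\beta\le\varepsilon+\int g\,d\alpha\le2\varepsilon+\int f\,d\alpha .$$
Hence $\limsup n^{2/d}\delta_n(\vmu)\le C_q\kappa$, and it remains to let $\kappa\to0$.

The functions $H_K$ are uniformly Lipschitz on $\R^d$ and uniformly bounded on $\Delta$. By compactness, it is enough to prove the claim for large $i$ along sequences $\varepsilon_i\to0$ and $f_i=H_{K_i}\to f$, the convergence being locally uniform. Consider the compact set
$$\Gamma=\{(z,p);\ z\in\Delta,\ p\in\partial f(z)\cap\partial f(y)\text{ for some }y\in F\}.$$
A {\em box of size $r$} is an open set $\{(z,p);\ |U^{-1}(z-z_0)|<r,\ |U(p-p_0)|<r\}$, where $U$ is a symmetric positive definite matrix.

{\em Step 1: $\Gamma$ is covered by finitely many boxes whose sizes satisfy $\sum r_l^d\le\kappa^{d/2}$.} The graph of $\partial f$ is parametrized by $w=z+p\in\R^d$. The maps $z(w)$ and $p(w)$ are $1$-Lipschitz \cite{Mi}, and $z(w)$ is the gradient of the convex conjugate of $f+|\cdot|^2/2$. So $A=Dz(w)$ exists and is symmetric for almost every $w$, and $Dp(w)=I-A$.

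Let $\Omega=\{z+p;\ (z,p)\in\Gamma\}$. By the area formula, $A$ is singular for almost every $w$ with $z(w)\in F$. If $w=z+p\in\Omega$ and $z\notin F$, then $p(\cdot)$ is constant on the non-degenerate segment from $z+p$ to $y+p$, so $I-A$ is singular whenever it exists. Thus at almost every $w\in\Omega$ there is a unit vector $v$ with $Av=0$ or $Av=v$.

Fix $t\in(0,1)$ and such a point $w$, say with $Av=0$. Split the ball $B(w,r)$ into at most $C_qt^{1-d}$ tubes parallel to $v$, with cross-sections of diameter at most $tr$. Let $r$ be small. By differentiability at $w$ and the symmetry of $A$, within one tube $z\cdot v$ varies by at most $t^2r$, $p\cdot v$ varies by at most $2r$, and the components of $z$ and $p$ orthogonal to $v$ vary by at most $2tr$. So the graph over the tube lies in a box of size $5tr$, where $Uv=tv$ and $U=I$ on $v^\perp$. If $Av=v$, the same holds with $Uv=v/t$. For the boxes covering the graph over $B(w,r)$, the sum of the $d$-th powers of the sizes is at most $C_qtr^d$.

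By Vitali's theorem, countably many disjoint balls of this kind, with $r\le1$, cover almost all of the bounded set $\Omega$. Cover the remaining null set by open balls with $\sum r^d\le t$. The graph over each of these lies in a box of size $r$ with $U=I$. The total is $O(t)$. Take $t$ small and pass to a finite subcover.

{\em Step 2: construction of $g$.} Apply Lemma \ref{minty} to all pairs $(z,p)$ with $z\in\Delta$ and $p\in\partial f_i(z)$, with $dt^2/4=\varepsilon_i/\kappa$. There are at most $C_q(\kappa/\varepsilon_i)^{d/2}$ representatives. Raise the supporting affine function of each by $\varepsilon_i/\kappa$, and keep it if it is still at most $f_i$ on $F$. Call a pair {\em bad} if the function of its representative is not kept. If $(z,p)$ is not bad, a kept function is at least $f_i$ at $z$.

For a bad pair, the supporting function of its representative comes within $\varepsilon_i/\kappa$ of $f_i$ at some point of $F$. The distance from a pair to its representative tends to zero. So every limit point of bad pairs, as $i\to\infty$, belongs to $\Gamma$. For large $i$ all bad pairs therefore lie in the boxes of Step 1.

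For each box apply Lemma \ref{minty} to the function $f_i\circ U$ and the pairs $(U^{-1}z,Up)$, where $(z,p)$ is a bad pair in the box, with $dt^2/4=\varepsilon_i$. For large $i$ this gives altogether at most $C_q\sum_lr_l^d\varepsilon_i^{-d/2}\le C_q(\kappa/\varepsilon_i)^{d/2}$ supporting functions of $f_i$. Their maximum is at least $f_i(z)-\varepsilon_i$ at $z$ for every bad pair $(z,p)$. Let $g$ be the maximum of these functions and the kept ones. It satisfies (\ref{sand}) for $f_i$ and $\varepsilon_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
For the left inequality let $l$ be the larger of $1$ and $\lfloor c\log n/\log(2q/\log n)\rfloor$. If $l=1$, then $8\binom{q+l}l\le16q\le n$. Otherwise, for small $c$,
$$\log\Big(8\binom{q+l}l\Big)\le l\log(16eq/l)\le\log n .$$
The number $\tau=6\sqrt{2eq/l}$ satisfies the assumption of the theorem of \cite{Ba}. Given a convex body $K\subset[0,1]^q$, apply that theorem to $B={\rm conv}(K\cup-K)$. Since $H_B=H_K$ on $\Delta$, the relation $\vmu\succ_n\vnu$ gives
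$$\int H_Kd\beta\le\tau\int H_{B'}d\beta\le\tau\int H_{B'}d\alpha\le\tau\int H_Kd\alpha .$$
As $H_K\le1$ on $\Delta$, we get $\delta(\vmu,\vnu)\le1-1/\tau$.

For the right inequality let $s=\lceil\sqrt{q\log n}\,\rceil\le q$. For $A\subset\{1,\ldots,q\}$ with $|A|=s$ put $z_A=1_A/s\in\Delta$. Let $\alpha_0$ be the law of $z_A$ for a uniformly random $A$. Draw $L=n^8$ such sets independently. Let ${\cal F}$ be the list of all their $qL$ cyclic shifts, and let $\beta_0$ be the empirical measure of the points $z_A$, $A\in{\cal F}$. Let $\alpha_1$ be uniform on the vertices of $\Delta$, and let $\beta_1$ be the unit mass at the center $\bar z$ of $\Delta$. All four measures have barycenter $\bar z$. Set
$$\alpha=(1-1/q)\alpha_0+\alpha_1/q,\qquad\beta=(1-1/q)\beta_0+\beta_1/q .$$

We show that $\vmu\succ_n\vnu$ for some outcome of the draw. Let $g\in\cC_{n+1}$ be non-affine on $\Delta$. After subtracting a piece active at $\bar z$ and scaling, we have
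$$g=\max(0,p_1\cdot z,\ldots,p_n\cdot z),\qquad g(\bar z)=0,\qquad\int g\,d\alpha_1=1 .$$
It is enough to have $\int g\,d(\beta_0-\alpha_0)\le1/q$ for all such $g$.

All coordinates of the $p_i$ are at most $q$. Raising to $-q^2$ the coordinates below $-q^2$ changes no value $g(z_A)$, because $p_i\cdot z_A\le0$ both before and after the change if $A$ contains such a coordinate. Now round the coordinates down to multiples of $1/(4q)$. This changes each $g(z_A)$ by at most $1/(4q)$, and yields one of at most $(9q^3)^{qn}$ functions with values in $[0,q]$. By Hoeffding's inequality \cite{Ho}, the integrals of one such function against $\beta_0$ and $\alpha_0$ differ by more than $1/(2q)$ with probability at most $2\exp(-L/(2q^4))$. The sum of these probabilities is less than $1$. Fix an outcome for which none of these events occurs.

Take $K=\{1_{A'};\ A'\in{\cal F}\}$. Then $\int H_Kd\beta_0=1$. For fixed $A'$ and uniform $A$, comparison with sampling with replacement \cite[Theorem 4]{Ho} gives $\E e^{|A\cap A'|}\le\exp(2s^2/q)$. By Jensen's inequality,
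$$\int H_Kd\alpha_0=\frac1s\,\E\max_{A'\in{\cal F}}|A\cap A'|\le\frac{\log(qL)+2s^2/q}{s}\le C\sqrt{\frac{\log n}q}.$$
So $\delta(\vmu,\vnu)\ge1-2/q-C\sqrt{(\log n)/q}$, which proves the right inequality. The last assertion follows from the two inequalities, since $\delta_{n,q}$ is non-increasing in $n$.
\end{proof}

\section{Extension to experiments and convex bodies}
A statistical experiment with $q$ states is a list of $q$ probability measures. Weighting them by a prior gives a vector-valued measure, and adding an independent uniform variable removes atoms. By Proposition \ref{test}, $\succ_{k-1}$ is then Blackwell's comparison by all decision problems with $k$ actions. By the minimax theorem, Le Cam's deficiency is the maximum of $\delta$ over priors, when total variation distance is normalized to be at most $1$. Theorem \ref{T1} therefore has the following form.

\begin{corollary}
Let $q\ge3$ and $k\ge2$. Consider the pairs of experiments with $q$ states in which the first is at least as good as the second in every decision problem with $k$ actions. The supremum of the deficiency of the first with respect to the second lies between $ck^{-2/(q-1)}$ and $Ck^{-2/(q-1)}$.
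\end{corollary}

Theorem \ref{T3} also bears on the Banach-valued measures discussed at the end of \cite{GW}. For measures with values in $\ell^1$, the supremum of the shortfall under $\succ_n$ equals $1$ for every $n$.

Proposition \ref{key} gives a sharp quantitative form of Shephard's obstruction \cite{Sh}. Every convex body in the plane is a limit of Minkowski sums of triangles. From dimension three on, taking sums improves the worst-case error of a single polytope by at most an absolute constant factor.

\begin{corollary}
Let $q\ge3$ and $k\ge1$. Every compact convex subset of the unit ball of $\R^q$ is within Hausdorff distance $Ck^{-2/(q-1)}$ of a polytope with at most $k$ vertices. Some such set is at distance at least $ck^{-2/(q-1)}$ from every Minkowski sum of any finite number of polytopes with at most $k$ vertices each.
\end{corollary}
\begin{proof}
The first statement is known, and follows from \cite{NNR}. For the second, take $\sigma$ and $f$ from Proposition \ref{key} with $E=Q_6$. Let $K$ be the closed convex hull of the points $(p/\sqrt d,\,b/d)/19$, where $p\cdot y+b$ runs over the affine functions in {\bf c}. It lies in the unit ball. For $y\in Q_6$ the vector $v(y)=(y/\sqrt d,1)$ has norm at most $7$, and $H_K(v(y))=f(y)/(19d)$.

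If $K'$ is a Minkowski sum as in the statement, then $H_{K'}\circ v$ is a sum of functions in $\cC_k$. So the Hausdorff distance $d_H$ satisfies
$$35\,d_H(K,K')\ge\int(H_{K'}-H_K)\circ v\;d\sigma\ge\frac{k^{-2/d}}{19\,C_0}.\qedhere$$
\end{proof}

Two points are not settled here. The bounds of Theorem \ref{T3} differ by the square root of a logarithm. For singular compositions Theorem \ref{T2} gives no exact rate, and this case includes every smooth cake whose dimension is less than $q-1$.

\medskip\noindent{\bf Question}: {\it Let $X$ be a manifold of dimension less than $q-1$, and let the layers have generic smooth positive densities. What is the order of $\delta_n(\vmu)$?}

\end{document}
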